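# Minimax Rates for Offline Reinforcement Learning with Optimization Solution Functions as Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the implicit actor-critic (iAC) framework of Khattar and Jin, the actor solves a lookahead optimization problem and the critic is a monotone warp of its optimal value. Their guarantee adds an uncontrolled parameter error to an $n^{-1/3}$ term whose constant can be exponential in the planning horizon. We give a debiased learning rule for the same actors and critics. Its bound has no parameter error, and under exponentially decaying sensitivity it does not grow with the horizon. Suppose the warps are parametric and each Bellman backup is some Lipschitz warp of an optimal value. Then our rate is $n^{-2/5}$, whereas existing analyses give $n^{-1/3}$. We prove a matching lower bound, up to logarithms. We also show that the exponent $1/3$ cannot be improved when the critic ranges over all Lipschitz monotone warps.

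## I. Introduction

Offline reinforcement learning (RL) must judge policies from logged transitions alone. Pessimistic methods keep the critics whose Bellman residual appears small and trust the least favorable of them. The residual is not observed, however. It is usually estimated by a second regression, which is accurate only if the regression class contains the Bellman backups.

Khattar and Jin [1] apply this approach to policies computed by model predictive control (MPC). Their model has horizon $T$ and $d$ parameters per stage, and it has exponentially decaying sensitivity (EDS) with rate $\lambda$. Put $S_\lambda=\sum_{t=0}^T\lambda^t$. Their main result [1, Thm. IV.1] bounds the suboptimality by

$$
\mathcal O\left(\frac{Z\sqrt d\,S_\lambda}{1-\gamma}+\frac{\psi_{\max}\sqrt{C^*}}{1-\gamma}\Big(\frac{C_{\mathcal F,\Pi}}{n\delta}\Big)^{1/3}\right). \tag{1}
$$

Here $n$ is the sample size, $\gamma$ the discount factor, $\delta$ the failure probability, $\psi_{\max}$ a bound on the critics, and $C^*$ a coverage coefficient. The quantity $Z$ is the error of the learned parameters, which the theorem does not control. The constant $C_{\mathcal F,\Pi}$ counts critical regions and can be exponential in $T$.

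The proof of (1) invokes a result of [2] that also requires Bellman completeness. For the monotone class analyzed in [1], this says that every backup is a monotone warp of an optimal value. The critics trained in [1] use only affine warps, so their backups need not be critics. Regression onto all Lipschitz monotone warps converges at rate $n^{-1/3}$, and so the sharper analyses in [3], [4] do not improve the exponent here. We ask *whether a good actor can be learned faster than the Bellman backups can be estimated, and what the planning horizon really costs.*

Our approach is to test the residual without estimating the backup. We group samples with similar optimal values and subtract the unbiased within-group variance of the targets from the temporal-difference (TD) loss. With $m$ groups, the resulting noise has order $\sqrt m$, while a regression overfits by order $m$.

*Contributions.* First, we prove a guarantee with no $Z$ term and no completeness assumption (Theorem 1). The factor $C_{\mathcal F,\Pi}/\delta$ is replaced by $\tilde{\mathcal O}(dS_\lambda)+\log(1/\delta)$, and the bound tends to zero on every fixed instance. Second, we show that smooth violations of completeness cost the nonparametric testing rate, which is faster than the estimation rate (Corollary 1). Third, we prove lower bounds for all algorithms (Theorem 2). For affine warps they match in $n,d,T,\lambda,C^*,\gamma$ and $\delta$, up to logarithms.

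The table gives rates in units of $\psi_{\max}\sqrt{C^*}/(1-\gamma)$, without logarithms. The earlier rates come from combining the general analyses [3]–[7] with standard nets.

| Critic warps | Bellman backups | Earlier rate | This paper | Tight |
|---|---|---|---|---|
| affine | are critics | $\sqrt{dT/n}$ | $\sqrt{dS_\lambda/n}$ | yes |
| affine | are Lipschitz warps | $n^{-1/3}+\sqrt{dT/n}$ | $(dS_\lambda)^{1/5}n^{-2/5}+\sqrt{dS_\lambda/n}$ | yes |
| all Lipschitz monotone | are critics | $n^{-1/3}+\sqrt{dT/n}$ | $n^{-1/3}+\sqrt{dS_\lambda/n}$ | in $n$ |

### A. Related Work

We use version-space pessimism [3] in the relative form of [2]. For complete parametric classes, the rate $n^{-1/2}$ is known [3], [4], and its dependence on $\gamma$ is sharp [9]. Subtracting a fitted variance from the TD loss is due to [5]. The fit may use a separate helper class [6]–[8], whose full complexity then enters the bound.

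Realizability and coverage alone give no uniform rate [10]. Known substitutes for completeness include realizable importance weights [11], partial alignment of the backups with the critics [12], and stronger coverage [13]. The method of [13] also groups samples by critic values, and [14] uses a U-statistic to estimate a kernel norm of the residual.

That testing is easier than estimation is classical [15], [16], as is correcting a variance estimate for degrees of freedom [17]. We make such a test uniform over actors, monotone critics and unknown grouping variables, under an arbitrary data distribution. Our lower bounds adapt random-sign mixtures [15], [18] and moment matching [19] to policy learning.

EDS is developed in [20], [21]. The count of critical regions in (1) comes from [22]. Polynomial complexity bounds are known for other learned linear programs [23], but they grow with the size of the program.

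*Notation.* We write $[n]=\{1,\dots,n\}$ and $\operatorname{osc}g=\sup g-\inf g$. The $L_2(\nu)$ norm is $\|\cdot\|_\nu$. The Euclidean norm is $\|\cdot\|$, and in it a function stands for its vector of values on the sample. The letters $c,C$ denote positive absolute constants that may change between uses.

*Paper organization.* Section II states the setting, Section III the learning rule, and Section IV the guarantees. Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Markov decision process and offline RL

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with initial distribution $\rho$, where $\mathcal X=\mathcal S\times\mathcal A\subseteq\mathbb R^{n_s+n_a}$. All sets and maps are Borel. A stationary policy $\pi$ has return $J(\pi)$ and normalized discounted state-action occupancy $d^\pi$. For deterministic $\pi$, let

$$
(\mathcal T^\pi f)(x)=r(x)+\gamma\,\mathbb E_{s'\sim P(\cdot|x)}f(s',\pi(s')).
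$$

The dataset $\mathcal D$ consists of $n\ge2$ independent tuples $(x_i,r_i,s_i')$ with $x_i\sim\mu$, $r_i=r(x_i)$ and $s_i'\sim P(\cdot|x_i)$. Here $\mu=d^{\pi_b}$ for an unknown behavior policy $\pi_b$. Define

$$
\mathcal L_\nu(\pi,f)=\mathbb E_{(s,a)\sim\nu}[f(s,\pi(s))-f(s,a)],
$$

and let $\mathcal L_{\mathcal D}$ be its sample version.

### B. Optimization solution functions and EDS property

Let $\theta=(\zeta_0,\dots,\zeta_T)\in\Theta\subseteq\mathcal Z^{T+1}$, where $\mathcal Z\subset\mathbb R^d$ has diameter at most $R$. The optimal value of the lookahead problem is

$$
\begin{aligned}
\phi_\theta(s,a)=\max\ &\sum_{t=0}^{T-1}\bar r_t(s_t,a_t;\zeta_t)+\bar R(s_T;\zeta_T)\\
\text{s.t. }\ &g_t(s_t,a_t;\zeta_t)\le0,\quad h_t(s_t,s_{t+1},a_t;\zeta_t)=0,\quad (s_0,a_0)=(s,a).
\end{aligned}\tag{2}
$$

The actor $\pi_\theta(s)$ is the unique maximizer of $\phi_\theta(s,\cdot)$, and $\Pi=\{\pi_\theta:\theta\in\Theta\}$. We suppose that $\operatorname{osc}\phi_\theta\le B$ and put $\bar\phi_\theta=(\phi_\theta-\inf\phi_\theta)/B\in[0,1]$.

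**Assumption 1.** There are $H\ge1$ and $\lambda\in(0,1]$ such that, for all $\theta,\theta'\in\Theta$,

$$
\max\Big\{\sup_s\|\pi_\theta(s)-\pi_{\theta'}(s)\|,\ \frac{\operatorname{osc}(\phi_\theta-\phi_{\theta'})}{B}\Big\}\le H\sum_{t=0}^T\lambda^t\|\zeta_t-\zeta_t'\|.
$$

For $\lambda=1$ this is only Lipschitz continuity. It holds for multiparametric linear programs with a fixed constraint matrix, convex $\Theta$, uniformly bounded nonempty feasible sets and unique solutions. In that case the solution is a continuous selection of finitely many affine maps, and Hoffman's bound makes the value Lipschitz. So our results also apply without any decay, with $S_1=T+1$.

For $\lambda<1$ the assumption is stronger than the local EDS of the actor used in [1]. It still allows late parameters to shift $\phi_\theta$ by a large constant. Only differences of optimal values must have decaying sensitivity, and these are governed by the multiplier of the initial constraint in (2).

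## III. Debiased iAC Framework

### A. Actor optimization model

EDS lets us ignore late stages when we discretize $\Theta$.

**Lemma 1.** Under Assumption 1, for every $L\ge1$ there is a set $\Theta_n\subseteq\Theta$ with

$$
\log|\Theta_n|\le4dS_\lambda\log^2(3+8HRLS_\lambda n)
$$

and the following property. Each $\theta\in\Theta$ has a neighbor $\theta'\in\Theta_n$ for which $\sup_s\|\pi_\theta(s)-\pi_{\theta'}(s)\|$ and $\|\bar\phi_\theta-\bar\phi_{\theta'}\|_\infty$ are at most $1/(Ln)$.

With $L$ from Assumption 2 below, set

$$
\ell=\log(|\Theta_n|Ln/\delta)=\tilde{\mathcal O}(dS_\lambda)+\log(1/\delta).
$$

For $\lambda<1$ we have $S_\lambda\le1/(1-\lambda)$. So neither $T$ nor the number of constraints needs to appear in $\ell$.

### B. Critic for Q-function approximation

As in [1], the critic class is $\mathcal F=\{\psi\circ\phi_\theta:\psi\in\Psi,\ \theta\in\Theta\}$, where $\Psi$ is a set of nondecreasing warps. Fix a comparator $\pi^*=\pi_{\theta^*}$, for example the best actor.

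**Assumption 2.** The reward and all critics are bounded by $\psi_{\max}$ in absolute value. For some $L\ge1$, each warp is $(L\psi_{\max}/B)$-Lipschitz and each critic is $L\psi_{\max}$-Lipschitz in the action.

**Assumption 3.** For each $\pi\in\Pi$, some $f_\pi\in\mathcal F$ satisfies $f_\pi=\mathcal T^\pi f_\pi$ almost everywhere under $\mu$ and under every $d^{\pi'}$ with $\pi'\in\Pi$.

**Assumption 4.** For some $C^*\ge1$ and all $f\in\mathcal F$,
$$\|f-\mathcal T^{\pi^*}f\|_{d^{\pi^*}}^2\le C^*\|f-\mathcal T^{\pi^*}f\|_\mu^2.$$

Assumption 3 is the realizability condition used for (1), with $\mu$ listed explicitly. Assumption 4 uses the same coefficient as [1], evaluated at the comparator instead of at the training iterates.

Let $\bar\Psi$ be the set of functions $y\mapsto\psi(\inf\phi_\theta+By)/\psi_{\max}$ on $[0,1]$, clipped to $[-1,1]$. They are nondecreasing and $L$-Lipschitz. Choose $\epsilon_\Psi\ge n^{-1/2}$ and a sup-norm $\epsilon_\Psi$-net $\Psi_n\subseteq\bar\Psi$ with $\log|\Psi_n|\le n\epsilon_\Psi^2$. The following choices are available.

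- For affine warps, $\epsilon_\Psi=\mathcal O(\sqrt{\ell/n})$.
- For a bounded family that is Lipschitz in $k$ parameters, $\epsilon_\Psi=\tilde{\mathcal O}(\sqrt{k/n})$.
- For every $\Psi$, counting monotone lattice paths gives $\epsilon_\Psi=\mathcal O((\log(2L)/n)^{1/3})$.

Let $\mathcal F_n$ consist of those functions $\psi_{\max}\,\psi\circ\bar\phi_\theta$, with $\psi\in\Psi_n$ and $\theta\in\Theta_n$, that lie within $2\epsilon_\Psi\psi_{\max}$ of a member of $\mathcal F$ in sup norm. By Lemma 1, each member of $\mathcal F$ is within the same distance of a member of $\mathcal F_n$.

### C. Debiased residual test with relative pessimism

Fix an injection $u_0:\mathcal X\to[0,1]$. An *index* is a member of $\mathcal U=\{\bar\phi_\theta:\theta\in\Theta\}\cup\{u_0\}$. Define $\mathcal U_n$ in the same way from $\Theta_n$.

Given an index $u$ and $m\in[n]$, sort the samples by $u(x_i)$, breaking ties by $i$. Form blocks from left to right. Each block takes the next two points and then all further points within $1/m$ of its first point. If one point remains at the end, it joins the last block. For $y\in\mathbb R^n$ with block means $\bar y_I$, let

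$$
V_{u,m}(y)=\sum_{\text{blocks }I}\frac{|I|}{|I|-1}\sum_{i\in I}(y_i-\bar y_I)^2 .
$$

For an actor $\pi$ and a critic $f$, the targets are $z_i=r_i+\gamma f(s_i',\pi(s_i'))$. We *accept* $f\in\mathcal F_n$ for $\pi$ if

$$
\mathcal E:=\|f-z\|^2-V_{u,m}(z-f')\le c_0\psi_{\max}^2\Gamma_m,\qquad \Gamma_m=\sqrt{m\ell}+\ell+n\epsilon_\Psi^2, \tag{3}
$$

for all $f'\in\mathcal F_n\cup\{0\}$, $u\in\mathcal U_n$ and $m\in[n]$. The absolute constant $c_0$ is fixed in the Appendix. The output is

$$
\hat\theta\in\arg\max_{\theta\in\Theta_n}\ \min_{f\text{ accepted for }\pi_\theta}\mathcal L_{\mathcal D}(\pi_\theta,f), \tag{4}
$$

where an actor with no accepted critic scores $-\infty$. The factor $|I|/(|I|-1)$ cancels the squared noise of each sample exactly, even when the noise variances differ.

## IV. Theoretical Analysis for Debiased iAC

We first measure how far the backups are from what the test can detect.

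**Definition 1.** For $\alpha\in(0,1]$ and $\Lambda\ge0$, let

$$
\eta(\alpha,\Lambda)=\sup_{f\in\mathcal F}\ \inf_{f',u,\chi}\Big\|\frac{\mathcal T^{\pi^*}f-f'}{\psi_{\max}}-\chi\circ u\Big\|_\mu .
$$

The infimum is over $f'\in\mathcal F\cup\{0\}$, $u\in\mathcal U$, and $\chi:[0,1]\to\mathbb R$ with $|\chi(y)-\chi(y')|\le\Lambda|y-y'|^\alpha$.

Taking $\chi=0$ shows that $\psi_{\max}\eta$ never exceeds the usual completeness error.

### A. Performance guarantee

**Theorem 1.** Let Assumptions 1–4 hold. For every $\alpha\in(0,1]$ and $\Lambda\ge0$, with probability at least $1-\delta$,

$$
J(\pi^*)-J(\pi_{\hat\theta})\le\frac{C\psi_{\max}\sqrt{C^*}}{1-\gamma}\,\mathcal R,
$$

where

$$
\mathcal R=\sqrt{\frac\ell n}+\epsilon_\Psi+\Big(\frac{\Lambda^{1/\alpha}\ell}{n^2}\Big)^{\frac{\alpha}{4\alpha+1}}+\frac{\Lambda}{n^{\min\{\alpha,1/2\}}}+\eta(\alpha,\Lambda).
$$

The suboptimality is also always at most $HL\psi_{\max}Z\sqrt d\,S_\lambda/(1-\gamma)$, where $Z=\|\hat\theta-\theta^*\|_\infty$.

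Thus the sum in (1) becomes a minimum. The rule (4) does not use $\alpha$, $\Lambda$ or $C^*$, so one algorithm attains all the rates below.

**Corollary 1.** Let Assumptions 1–4 hold.

1. If $\mathcal T^{\pi^*}\mathcal F\subseteq\mathcal F$, one may take $\mathcal R=\sqrt{\ell/n}+\epsilon_\Psi$.
2. Suppose the warps are affine and each $\mathcal T^{\pi^*}f/\psi_{\max}$ is a $\Lambda$-Lipschitz function of some $\bar\phi_\theta$. Then
$$\mathcal R=\mathcal O\Big((\Lambda\ell)^{1/5}n^{-2/5}+\sqrt{(\ell+\Lambda^2)/n}\Big).$$
3. Suppose $\mathcal X\subseteq[0,1]^p$ with $p\ge2$, and that $r$ and $P$ (in total variation) are Lipschitz on $\mathcal X$. For a suitable $u_0$ and every $\Psi$, the rate in $n$ is $\tilde{\mathcal O}(n^{-2/(p+4)}+n^{-1/p})$.
4. With no further assumption, $\inf_{\alpha,\Lambda}\mathcal R\to0$ as $n\to\infty$ on every fixed instance.

The rate in part 3 is faster than the regression rate $n^{-1/(p+2)}$ in every dimension.

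### B. Minimax lower bounds

Let $\ell_0=dS_\lambda+\log(1/\delta)$. In each family below, (2) is a linear program with parameters only in the right-hand side. Assumptions 1–4 hold with $H=L=3$ and $R=\sqrt d$. Transitions are Lipschitz in the action, and $\pi^*$ is optimal among all policies. The learner may know $\mu$ and may return any stationary policy $\hat\pi$.

**Theorem 2.** There are absolute constants $c,C_0,n_0$ with the following properties. Let $d,T\ge1$, $\lambda\in(0,1]$, $\gamma\in[1/2,1)$, $C^*\ge C_0$ and $\delta\le1/16$. In cases (i) and (ii) there is a family of instances such that every algorithm, on some member and with probability greater than $\delta$, has

$$
J(\pi^*)-J(\hat\pi)\ge c\,\psi_{\max}\min\Big\{1,\frac{\sqrt{C^*}\,\beta_n}{1-\gamma}\Big\}.
$$

**(i)** For $\alpha\in(0,1]$ and $n\ge\ell_0^{2\alpha+1}$, this holds with $\beta_n=(\ell_0/n^2)^{\alpha/(4\alpha+1)}$. The warps are affine and $\eta(\alpha,1)=0$. For $\alpha=1$, every backup is a nondecreasing 2-Lipschitz function of an optimal value.

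**(ii)** For $n\ge\ell_0$, this holds with $\beta_n=\sqrt{\ell_0/n}$. The warps are affine and $\mathcal T^\pi\mathcal F\subseteq\mathcal F$ for all $\pi\in\Pi$.

**(iii)** Let $d=T=1$, $\gamma=1/2$, $C^*=C_0$ and $n\ge n_0$. Let $\Psi$ be the set of all nondecreasing 1-Lipschitz maps into $[-4,4]$. There is a family with $\mathcal T^\pi\mathcal F\subseteq\mathcal F$ for all $\pi\in\Pi$ such that every algorithm, on some member, loses at least $c\,n^{-1/3}(\log n)^{-5/2}$ with probability at least $1/3$.

The rate in (i) is at least the rate in (ii) exactly when $n\ge\ell_0^{2\alpha+1}$. Hence, for affine warps with $\eta(\alpha,1)=0$ and $\alpha\in[1/4,1]$, the minimax suboptimality is

$$
\tilde\Theta\left(\frac{\psi_{\max}\sqrt{C^*}}{1-\gamma}\Big[\sqrt{\frac{\ell_0}{n}}+\Big(\frac{\ell_0}{n^2}\Big)^{\frac{\alpha}{4\alpha+1}}\Big]\right)
$$

whenever this is at most $\psi_{\max}$. Letting $\alpha\to0$ in (i) shows that the convergence in Corollary 1(4) cannot be uniform, in agreement with [10]. Part (iii) shows that beating the exponent $1/3$ requires a restriction on the critic's warps.

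## V. Conclusion

Debiasing the Bellman residual removes the parameter error from the iAC guarantee and gives optimal rates up to logarithms, with $dS_\lambda$ as the effective dimension. The results are statistical. The rule (4) searches finite nets and is not computationally efficient, and we prove nothing about the alternating updates of [1]. For $\alpha<1/4$ our upper and lower bounds do not match.

## Appendix I. Additional Theoretical Results and Proofs

In this appendix we scale so that $\psi_{\max}=1$ and write $\epsilon=\epsilon_\Psi$.

**Proof of Lemma 1.** Let $K=3+8HRLS_\lambda n$ and $\tau=\min\{T+1,\lceil(\log K)/(1-\lambda)\rceil\}$, with $\tau=T+1$ if $\lambda=1$. Cover $\mathcal Z$ by at most $K^d$ balls of radius $1/(4HLS_\lambda n)$. For each choice of balls for the first $\tau$ stages, keep one compatible point of $\Theta$ if there is one.

In the bound of Assumption 1, the first $\tau$ stages then contribute at most $1/(2Ln)$. Any later stages contribute at most $HR\lambda^\tau S_\lambda\le HRS_\lambda/K\le1/(2Ln)$. Also $\|\bar\phi_\theta-\bar\phi_{\theta'}\|_\infty\le\operatorname{osc}(\phi_\theta-\phi_{\theta'})/B$, which gives the neighbor property.

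Finally, $\min\{T+1,1/(1-\lambda)\}\le2S_\lambda$. So $\tau\le4S_\lambda\log K$, and $\log|\Theta_n|\le d\tau\log K$ gives the size bound. ∎

**Lemma 2 (Blocks).** There are at most $m$ blocks. For $\chi$ as in Definition 1,
$$V_{u,m}(\chi\circ u)\le4\Lambda^2(nm^{-2\alpha}+1).$$

*Proof.* The first points of successive blocks are more than $1/m$ apart, which gives the count.

The quantity $V_{u,m}(\chi\circ u)$ is at most twice the sum of squared deviations from the value at the first point of each block. Every point is within $1/m$ of that first point, except possibly the second points and one leftover point. The gaps $g_I$ between first and second points sum to at most 1. Hence $\sum_Ig_I^{2\alpha}\le\max\{1,m^{1-2\alpha}\}$. Therefore

$$
V_{u,m}(\chi\circ u)\le2\Lambda^2\big(nm^{-2\alpha}+\max\{1,m^{1-2\alpha}\}+1\big).
$$

The claim follows from $m\le n$. ∎

We use the Hanson–Wright inequality [24] in the following form. Let $Y$ have independent centered entries bounded by 2, and let $W$ be a fixed matrix with zero diagonal. Then, with probability at least $1-2\exp(-t)$,
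$$|Y^\top WY|\le C(\|W\|_F\sqrt t+\|W\|_{\rm op}\,t).$$

**Lemma 3 (Test statistic).** There is an absolute constant $c_1$ such that the following holds with probability at least $1-\delta/3$. For all $\pi=\pi_\theta$ with $\theta\in\Theta_n$, and all $f,f',u,m$ in (3),

$$
\tfrac12\|e\|^2-\tfrac32V_{u,m}(q)-c_1\Gamma_m\le\mathcal E\le\tfrac32\|e\|^2+c_1\Gamma_m,
$$

where $e=f-\mathcal T^\pi f$ and $q=\mathcal T^\pi f-f'$.

*Proof.* Condition on $x_1,\dots,x_n$, which fixes the blocks. Write $V_{u,m}(y)=y^\top Ay$ with $A=\mathrm{Id}-W$. Here $W_{ij}=1/(|I|-1)$ for distinct $i,j$ in the same block $I$, and all other entries vanish. Thus
$$0\preceq A\preceq2\,\mathrm{Id},\qquad \|W\|_{\rm op}\le1,\qquad \|W\|_F^2\le2m.$$
The noise $\xi=z-\mathcal T^\pi f$ has independent centered entries, each in an interval of length 2. Expanding the squares gives

$$
\mathcal E=\|e\|^2-q^\top Aq-2e^\top\xi-2(Aq)^\top\xi+\xi^\top W\xi. \tag{5}
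$$

*Linear terms.* The logarithm of the number of tuples $(\pi,f,f',u,m)$ is at most $C(\ell+n\epsilon^2)$. By Hoeffding's inequality, with probability at least $1-\delta/6$ all of them satisfy

$$
2|e^\top\xi|\le\tfrac12\|e\|^2+C(\ell+n\epsilon^2),\qquad 2|(Aq)^\top\xi|\le\tfrac14\|Aq\|^2+C(\ell+n\epsilon^2).
$$

Moreover, $\|Aq\|^2\le2q^\top Aq$.

*Quadratic term.* Monotonicity lets us avoid a union bound over warps. Write $f=\psi\circ\bar\phi_{\theta'}$ and $G=\lceil Ln\rceil$. Up to an error of $1/n$,

$$
\psi(y)=\psi(0)+\sum_{k=1}^Gp_k\mathbf 1\{y\ge k/G\},\qquad p_k\ge0,\quad\sum_kp_k\le2 .
$$

Let $\xi_i^k$ be $\mathbf 1\{\bar\phi_{\theta'}(s_i',\pi(s_i'))\ge k/G\}$ minus its conditional mean, and let $\tilde\xi=\gamma\sum_kp_k\xi^k$. Then $\|\xi-\tilde\xi\|\le2/\sqrt n$ and $\|\xi\|,\|\tilde\xi\|\le2\sqrt n$. Hence

$$
|\xi^\top W\xi|\le8+4\max_{k,k'}|(\xi^k)^\top W\xi^{k'}|.
$$

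Apply Hanson–Wright to $\xi^k\pm\xi^{k'}$ and polarize. The logarithm of the number of tuples $(\pi,\theta',u,m,k,k')$ is at most $C\ell$. So, with probability at least $1-\delta/6$, all these terms are at most $C(\sqrt{m\ell}+\ell)$. Substituting in (5) proves the lemma. ∎

We take $c_0=c_1+24$ in (3).

**Proof of Theorem 1.** Let $\pi'$ be a stationary policy with occupancy $\nu$. Let $\pi\in\Pi$, let $f$ be bounded, and put $e=f-\mathcal T^\pi f$. The flow equation for $\nu$ gives

$$
\mathcal L_\nu(\pi,f)+\mathbb E_\nu e=(1-\gamma)\big(\mathbb E_{s\sim\rho}f(s,\pi(s))-J(\pi')\big).
$$

Subtracting the case $\pi'=\pi$ yields the standard identity

$$
(1-\gamma)(J(\pi)-J(\pi'))=\mathcal L_\nu(\pi,f)+\mathbb E_\nu e-\mathbb E_{d^\pi}e. \tag{6}
$$

Take $\pi=\pi_{\hat\theta}$, $\pi'=\pi^*$ and $f=f_\pi$. The residual terms vanish, and Assumptions 1 and 2 give the bound involving $Z$.

For the main bound, work on the event of Lemma 3. By Hoeffding's inequality we may also assume, at a cost of $\delta/3$, that $|\mathcal L_{\mathcal D}-\mathcal L_\mu|\le C\mathcal R$ for all actors and critics in the nets.

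*Step 1: the true critics are accepted.* For $\pi$ in the net, choose $\tilde f_\pi\in\mathcal F_n$ within $2\epsilon$ of $f_\pi$. Its residual is at most $4\epsilon$ in absolute value, $\mu$-almost everywhere. Lemma 3 gives $\mathcal E\le24n\epsilon^2+c_1\Gamma_m\le c_0\Gamma_m$. So $\tilde f_\pi$ is accepted for $\pi$.

*Step 2: critics accepted for the comparator have small residual.* Let $\tilde\pi$ be the neighbor of $\pi^*$ from Lemma 1. For each $f\in\mathcal F_n$, make the following choices independently of the data. Pick $f^\circ\in\mathcal F$ within $2\epsilon$ of $f$, so that

$$
\|\mathcal T^{\tilde\pi}f-\mathcal T^{\pi^*}f^\circ\|_\infty\le2\epsilon+1/n\le3\epsilon .
$$

Pick a triple in Definition 1 with error at most $\eta+\epsilon$ for $f^\circ$. Clip its function $\chi$ to $[-3,3]$, which increases neither the error nor $\Lambda$. Replace its other two entries by neighbors $f'\in\mathcal F_n\cup\{0\}$ and $u\in\mathcal U_n$. Then

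$$
q=\mathcal T^{\tilde\pi}f-f'=\chi\circ u+h,\qquad |h|\le6,\qquad\|h\|_\mu\le\eta+6\epsilon+\Lambda n^{-\alpha}.
$$

Put $e=f-\mathcal T^{\tilde\pi}f$. By Bernstein's inequality, with probability at least $1-\delta/3$, all $f\in\mathcal F_n$ satisfy

$$
\|h\|^2\le2n\|h\|_\mu^2+C(\ell+n\epsilon^2),\qquad n\|e\|_\mu^2\le2\|e\|^2+C(\ell+n\epsilon^2).
$$

Also $V_{u,m}(q)\le2V_{u,m}(\chi\circ u)+4\|h\|^2$. If $f$ is accepted for $\tilde\pi$, Lemmas 2 and 3 now give, for every $m\in[n]$,

$$
\|e\|_\mu^2\le C\Big(\frac{\sqrt{m\ell}+\ell+\Lambda^2}{n}+\epsilon^2+\Lambda^2m^{-2\alpha}+\eta^2\Big).
$$

Choose $m=\min\{n,\lceil(\Lambda^4n^2/\ell)^{1/(4\alpha+1)}\rceil\}$, or $m=1$ if $\Lambda=0$. This gives $\|e\|_\mu\le C\mathcal R$. Hence $e^\circ=f^\circ-\mathcal T^{\pi^*}f^\circ$ satisfies $\|e^\circ\|_\mu\le\|e\|_\mu+5\epsilon\le C\mathcal R$.

*Step 3: pessimism.* Write $\hat\pi=\pi_{\hat\theta}$, and let $f$ attain the inner minimum in (4) for $\tilde\pi$. By (6), Step 1 and the choice of $\hat\theta$,

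$$
\begin{aligned}
(1-\gamma)(J(\hat\pi)-J(\pi_b))&=\mathcal L_\mu(\hat\pi,f_{\hat\pi})\ge\mathcal L_{\mathcal D}(\hat\pi,\tilde f_{\hat\pi})-C\mathcal R\\
&\ge\mathcal L_{\mathcal D}(\tilde\pi,f)-C\mathcal R\ge\mathcal L_\mu(\pi^*,f^\circ)-C\mathcal R .
\end{aligned}
$$

By (6) and Assumption 4,

$$
\mathcal L_\mu(\pi^*,f^\circ)\ge(1-\gamma)(J(\pi^*)-J(\pi_b))-(1+\sqrt{C^*})\|e^\circ\|_\mu .
$$

Step 2 completes the proof. ∎

**Proof of Corollary 1.** For part 1 take $\Lambda=0$. For part 2 take $\alpha=1$ and $f'=0$.

For part 3, let $\mathsf H:[0,1]\to[0,1]^p$ be the Hilbert curve, which is onto and $(1/p)$-Hölder. Set $u_0(x)=\min\mathsf H^{-1}(x)$. The backups are uniformly Lipschitz and extend to the cube with the same constant. Composing them with $\mathsf H$ shows that $\eta(1/p,\Lambda)=0$ for a fixed $\Lambda$. The term $\epsilon=\tilde{\mathcal O}(n^{-1/3})$ is absorbed because $p\ge2$.

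For part 4, every bounded Borel function on $\mathcal X$ is a Borel function of the injection $u_0$. Lipschitz functions are dense in $L_2$ of the law of $u_0$. The set $\mathcal T^{\pi^*}\mathcal F$ is totally bounded in sup norm because $\mathcal F$ is. Hence $\eta(1,\Lambda)\to0$ as $\Lambda\to\infty$. Take $\Lambda=n^{1/4}$. ∎

## Appendix II. Proof of the Lower Bounds

### A. Realizing the instances as lookahead problems

Take $\mathcal A=[-1,1]$ and $\Theta=[0,1]^{d(T+1)}$. Only the first $D\le d\lfloor S_\lambda\rfloor$ coordinates matter. We call them $\vartheta_1,\dots,\vartheta_D$ and write $\phi_\vartheta$.

There are finitely many states. For each state $\mathsf s$ we will prescribe $\phi_\vartheta(\mathsf s,a)\in[-4.5,4]$ as a minimum of affine functions of $(a,\vartheta)$. It depends on at most one coordinate $\vartheta_j$ and is 1-Lipschitz in it. Its unique maximizer in $a$ is either $\vartheta_j$ or $0$. Let $t(\mathsf s)$ be the stage that holds this coordinate, or $0$ if there is none.

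Encode states as one-hot vectors $(s^{\mathsf s})$ with one spare coordinate. The equality constraints copy the one-hot vector and the first action $a$ into every later planned state, and they fix later actions at zero. At stage $t$, including the terminal stage, use the surrogate reward

$$
\min_{\mathsf s}\big\{\mathbf 1\{t(\mathsf s)=t\}\,\phi_\vartheta(\mathsf s,a)+10(1-s^{\mathsf s})\big\}.
$$

The actual state attains this minimum, so the rewards sum to the prescribed value. In epigraph form this is a linear program with parameters only in the right-hand side.

Each stage used has $t\le S_\lambda-1\le\lambda/(1-\lambda)$, so $\lambda^t\ge1/3$. Hence Assumption 1 holds with $H=3$ and $B=9$.

### B. Proof of Theorem 2(i)

**Construction.** Let $D=d\lfloor S_\lambda\rfloor$ and $m_*=(n^2/\ell_0)^{1/(4\alpha+1)}$, so that $m_*\ge\ell_0\ge D$. Choose a multiple $m$ of $D$ in $[m_*,2m_*]$. Split $[m]$ into $D$ equal groups, and let $j(i)$ be the group of $i$. For a small absolute constant $c_2$, set

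$$
b=m^{-\alpha}/4\ge\beta_n/8,\qquad\Delta=\min\{1-\gamma,\ c_2\sqrt{C^*}\,b\}.
$$

For $j\in[D]$, $i\in[m]$ and $\varsigma=\pm1$, the states and optimal values are as follows.

| State | $\phi_\vartheta(\cdot,a)$ |
|---|---|
| decision $\mathsf d_j$ | $\Delta\min\{a,2\vartheta_j-a\}$ |
| idle $\mathsf o$ | $-\lvert a\rvert$ |
| probe $\mathsf p_{i,\varsigma}$ | $\varsigma(3+i/m)-\lvert a\rvert/(2m)$ |
| outcome $\mathsf q_{j,\varsigma}$ | $\min\{\varsigma(1-\vartheta_j),1-2\lvert a\rvert\}-\lvert a\rvert$ |

The actor plays $\vartheta_j$ at $\mathsf d_j$ and $0$ elsewhere. The warps are $y\mapsto\omega_1y+\omega_2$ with $\omega_1\in[1/2,2]$ and $|\omega_2|\le1$. Assumption 2 holds with $\psi_{\max}=10$ and $L=3$.

An instance is indexed by $v\in\{0,1\}^D$ and $\sigma\in\{\pm1\}^m$. Its reward is $r=\phi_v$, and $\rho$ is uniform on the decision states. At each step the process restarts from $\rho$ with probability $1/2$. Otherwise it moves as follows.

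- From $\mathsf d_j$, it goes to a uniform probe with probability $\max\{-a,0\}$, and to $\mathsf o$ otherwise.
- From $\mathsf p_{i,\varsigma}$, it goes to $\mathsf q_{j(i),\varsigma'}$ with probability $(1+bv_{j(i)}\sigma_i\varsigma\varsigma')/2$.
- From any other state, it goes to $\mathsf o$.

The behavior policy always plays $a=-1$. The biases of paired probes cancel, so $\mu$ is the same in all instances. The rewards on its support are also the same. Under $\mu$, the decision, probe and outcome states have total mass at least $1/2$, $1/8$ and $1/32$, spread uniformly within each type.

**Backups.** Let $f=\omega_1\phi_\vartheta+\omega_2$ and $\pi\in\Pi$. The function $f(\cdot,0)$ equals $\omega_2$ at $\mathsf o$ and averages to $\omega_2$ over the probes. Therefore

$$
\mathcal T^\pi f=\phi_v+c_f+\Xi,\qquad c_f=\gamma\omega_2+\frac{\gamma\omega_1}{2D}\sum_j\phi_\vartheta(\mathsf d_j,\pi(\mathsf d_j)).
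$$

Here $\Xi$ vanishes off the probes, and

$$
\Xi(\mathsf p_{i,\varsigma},a)=\tfrac\gamma2\,\omega_1b\,\varsigma\sigma_i\,v_{j(i)}(1-\vartheta_{j(i)}).
$$

Since $|c_f|\le\gamma+\Delta\le1$, we have $\phi_v+c_f\in\mathcal F$.

The values of $\phi_v$ at different probes lie in intervals at least $1/(2m)$ apart. These are also at least that far from $[-2,1]$, which contains all other values. The function $\Xi$ is constant on each of these sets, and $|\Xi|\le b$. Since $2b/10\le(18m)^{-\alpha}$, the function $\Xi/10$ is an $\alpha$-Hölder function of $\bar\phi_v$ with constant 1. It extends to $[0,1]$ with the same constant, so $\eta(\alpha,1)=0$. For $\alpha=1$ we have $2b=1/(2m)$, so the backup is nondecreasing and 2-Lipschitz in $\phi_v$.

**Realizability and loss.** For $\vartheta=v$ and $\omega_1=1$ we have $\Xi=0$. The equation $\omega_2=c_f$ then has a solution with $|\omega_2|\le\Delta/(2(1-\gamma))\le1$. So $Q^\pi=\phi_v+\text{const}\in\mathcal F$.

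The actor $\pi^*=\pi_v$ is greedy for its own Q-function and hence optimal. Every policy has occupancy at least $1/(2D)$ at each $\mathsf d_j$. If $\hat a_j$ is the mean action of $\hat\pi$ there, then (6) gives

$$
J(\pi^*)-J(\hat\pi)\ge\frac{\Delta}{2D(1-\gamma)}\sum_j|\hat a_j-v_j|. \tag{7}
$$

**Coverage.** The residual is

$$
e=\omega_1(\phi_\vartheta-\phi_v)+e_0-\Xi,\qquad e_0=(\omega_1-1)\phi_v+\omega_2-c_f .
$$

On the support of $\mu$ we have $\phi_\vartheta=\phi_v$. Thus $e=e_0$ at the decision and outcome states, where $\phi_v$ equals $-\Delta$ and $-2$ respectively. Since $e_0$ is affine in $\phi_v$, this gives $\|e_0\|_\infty\le C\|e\|_\mu$.

It follows that $\|\Xi\|_\mu\le C\|e\|_\mu$. With $Y^2=D^{-1}\sum_jv_j(1-\vartheta_j)^2$, this implies $\omega_1bY\le C\|e\|_\mu$.

The measure $d^{\pi^*}$ is supported on $(\mathsf o,0)$ and on the equally likely pairs $(\mathsf d_j,v_j)$. At the latter, $\phi_\vartheta-\phi_v=-2\Delta v_j(1-\vartheta_j)$. Hence

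$$
\|e\|_{d^{\pi^*}}\le2\omega_1\Delta Y+\|e_0\|_\infty\le C(1+\Delta/b)\|e\|_\mu\le\sqrt{C^*}\,\|e\|_\mu
$$

when $c_2$ is small and $C_0$ is large. This holds for every $\pi\in\Pi$, so the coverage condition of [1] holds too.

**Testing.** Let $\mathbb P_v$ be the law of the data and the learner's randomness, averaged over uniform $\sigma$. Relative to $v=0$, a transition from a probe to an outcome has likelihood ratio $1+bv_{j(i)}\sigma_i\varsigma\varsigma'$. All other samples have ratio 1. Let $p\le1$ be the probability of such a transition. For independent copies $\sigma,\sigma'$,

$$
\mathbb E_0\Big(\frac{d\mathbb P_v}{d\mathbb P_0}\Big)^2=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{pb^2}m\sum_iv_{j(i)}\sigma_i\sigma_i'\Big)^n\le\exp\frac{n^2b^4}{2m}\le\exp\frac{\ell_0}{512}. \tag{8}
$$

Let $E_v$ be the event $\sum_j|\hat a_j-v_j|<D/4$. Suppose it has probability at least $1-\delta$ in every instance $(v,\sigma)$. Then (8) and Cauchy–Schwarz give $\mathbb P_0(E_v)\ge\frac14\exp(-\ell_0/512)$ for every $v$.

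We now bound these probabilities from above in two ways. Hoeffding's inequality over uniform $v$ gives $2^{-D}\sum_v\mathbb P_0(E_v)\le\exp(-D/8)$. Also $E_{(1,\dots,1)}$ is disjoint from $E_0$, so its $\mathbb P_0$-probability is at most $\delta$. Thus

$$
M:=\max\{D/8,\log(1/\delta)\}\le\log4+\ell_0/512 .
$$

This is impossible, because $\log4\le M/2$ and $\ell_0\le2D+\log(1/\delta)\le17M$. So on some instance $E_v$ fails with probability greater than $\delta$. By (7), the loss is then at least $\Delta/(8(1-\gamma))$. ∎

### C. Proof of Theorem 2(ii)

Use the same construction with $m=D$, $\sigma_i=1$, $b=\beta_n/32$ and $\omega_1=1$. Change two of the optimal values to

$$
\phi_\vartheta(\mathsf p_{j,\varsigma},a)=\tfrac\gamma2b\varsigma\vartheta_j-|a|,\qquad\phi_\vartheta(\mathsf q_{j,\varsigma},a)=\varsigma-|a| .
$$

Let the reward be $-|a|$ at the probes and $\phi_v$ elsewhere. Then $\mathcal T^\pi f=\phi_v+c_f\in\mathcal F$. Realizability and (7) follow as before.

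The residual is $e=\phi_\vartheta-\phi_v+e_0$, where the constant $e_0=\omega_2-c_f$ is its value at $(\mathsf d_j,-1)$. At the probes, $|e-e_0|=\frac\gamma2b|\vartheta_j-v_j|$. At $(\mathsf d_j,v_j)$ we have $|e-e_0|\le2\Delta|\vartheta_j-v_j|$. So again $\|e\|_{d^{\pi^*}}\le C(1+\Delta/b)\|e\|_\mu$.

The second moment in (8) is now at most $(1+b^2)^n\le\exp(\ell_0/512)$. The rest of the argument is unchanged. ∎

### D. Proof of Theorem 2(iii)

**Construction.** Set

$$
m=\lceil n^{1/3}\rceil,\quad k=\lceil\log n\rceil,\quad w=\frac1{14m},\quad\kappa=1-\cos\frac\pi k,\quad\Delta=\frac{w\kappa}{\sqrt k}.
$$

There is one parameter $\vartheta$. The states are $\mathsf d$, $\mathsf q_\pm$ and the probes $\mathsf p_{i,\varsigma}$, with

$$
\begin{aligned}
\phi_\vartheta(\mathsf d,a)&=\Delta\min\{a,2\vartheta-a\}-\Delta,\\
\phi_\vartheta(\mathsf q_+,a)&=-|a|,\qquad\phi_\vartheta(\mathsf q_-,a)=-1-|a|,\\
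\phi_\vartheta(\mathsf p_{i,\varsigma},a)&=w\big(14i+\varsigma(3-\kappa(1-\vartheta))-|a|\big).
\end{aligned}
$$

An instance is indexed by $v\in\{0,1\}$ and $\sigma\in[-1,1-\kappa(1-v)]^m$. If $v=1$, we require that at least $m/(2k)$ entries of $\sigma$ equal 1. The reward is $w(7i+2\varsigma-|a|)$ at $\mathsf p_{i,\varsigma}$ and $\phi_v$ elsewhere. We take $\psi_{\max}=4$.

Let $\rho$ give mass $1/4$ to each of $\mathsf d,\mathsf q_+,\mathsf q_-$ and spread the rest uniformly over the probes. The next state has law $\rho$, except that from $\mathsf p_{i,\varsigma}$ a signed mass $2w\varsigma\sigma_i$ moves from $\mathsf q_-$ to $\mathsf q_+$. These shifts cancel in pairs, so the state has law $\rho$ at all times.

The behavior policy plays $0$, and its rewards do not depend on the instance. Transitions ignore the action, so $\pi^*=\pi_v$ is optimal. A mean action $\hat a$ at $\mathsf d$ loses at least $\Delta|\hat a-v|/2$.

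**Completeness.** For $f\in\mathcal F$, put $\tau=f(\mathsf q_+,0)-f(\mathsf q_-,0)\in[0,1]$. Up to one additive constant, $\mathcal T^\pi f$ equals $\phi_v$ off the probes and $w(7i+\varsigma y_i-|a|)$ on them, where

$$
y_i=2+\tau\sigma_i\in[1,y],\qquad y=3-\kappa(1-v).
$$

The range of $\phi_v$ consists of $[-2,0]$ and one interval for each probe. On each of these intervals, the backup has slope 1 as a function of $\phi_v$. Across the gaps, the increments in units of $w$ are as follows.

| Gap | Increment of $\phi_v$ | Increment of the backup |
|---|---|---|
| before the first pair | $13-y\ge10$ | $6-y_1\in[3,5]$ |
| within pair $i$ | $2y-1$ | $2y_i-1\in[1,2y-1]$ |
| between pairs $i$ and $i+1$ | $13-2y\ge7$ | $6-y_i-y_{i+1}\in[0,4]$ |

So the backup is a nondecreasing 1-Lipschitz function of $\phi_v$, bounded by $2+4\gamma=4$. The closed set $\{\psi\circ\phi_v:\psi\in\Psi\}\subseteq\mathcal F$ therefore contains all backups. By contraction it also contains $Q^\pi$.

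**Coverage.** If $v=0$, then $d^{\pi^*}=\mu$. Now let $v=1$, $f=\psi\circ\phi_\vartheta$ and $e=f-\mathcal T^\pi f$. The measure $d^{\pi^*}$ is $\mu$ with $(\mathsf d,0)$ replaced by $(\mathsf d,1)$. The backups at $(\mathsf d,1)$ and $(\mathsf q_+,0)$ agree, so

$$
|e(\mathsf d,1)-e(\mathsf q_+,0)|\le2\Delta(1-\vartheta).
$$

Next, $1-\tau=e(\mathsf q_-,0)-e(\mathsf q_+,0)\le C\|e\|_\mu$. Whenever $\sigma_i=1$, the Lipschitz constraint on $\psi$ gives

$$
e(\mathsf p_{i,-},0)-e(\mathsf p_{i,+},0)\ge2w\kappa(1-\vartheta)-2w(1-\tau).
$$

These probes have $\mu$-mass at least $1/(8k)$. Averaging over them and using Cauchy–Schwarz gives $w\kappa(1-\vartheta)\le C\sqrt k\,\|e\|_\mu$. Hence $\Delta(1-\vartheta)\le C\|e\|_\mu$, and Assumption 4 holds with an absolute constant.

**Testing.** Draw the $\sigma_i$ independently as $\cos((2N+1-v)\pi/k)$, with $N$ uniform on $\{0,\dots,k-1\}$. For $v=0$ this always gives a valid instance. For $v=1$ it does so with probability tending to 1, by Chernoff's bound. The two laws of $\sigma_i$ have equal moments of every order below $k$, because $k$ equally spaced angles average trigonometric polynomials of degree below $k$ exactly.

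Condition on all the data except which of $\mathsf q_\pm$ was reached in the transitions from a probe to $\{\mathsf q_+,\mathsf q_-\}$. This information has the same law in every instance. Let $n_i$ be the number of such transitions from pair $i$. Given $\sigma_i$, their outcome signs multiplied by $\varsigma$ are independent with mean $8w\sigma_i$.

Expand the likelihood of these signs in the orthonormal basis of products of signs. Under the two priors, the coefficients of degree $j<k$ agree. Those of degree $j\ge k$ differ by at most $2(8w)^j$. So the total variation distance for pair $i$ is at most

$$
\Big(\sum_{j\ge k}\binom{n_i}{j}(8w)^{2j}\Big)^{1/2}.
$$

We have $\mathbb E\binom{n_i}j\le(n/m)^j/j!$ and $(8w)^2n/m\le1$. Summing over pairs and applying Jensen's inequality bounds the total variation distance between the two data laws by $m\sqrt{2/k!}$. This tends to zero.

For large $n$, therefore, $|\hat a-v|\ge1/2$ with probability at least $1/3$ on some valid instance. The loss is then at least $\Delta/4\ge c\,n^{-1/3}(\log n)^{-5/2}$. ∎
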